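\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Approximation of Lipschitz Functionals on Compact Subsets of Banach Spaces via One Hidden Layer:\\ Width versus Covering Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a compact subset of any normed space, deep networks approximate every Lipschitz functional with a number of neurons polynomial in the covering number of the set. We ask whether one hidden layer can do the same, and prove that it cannot. If the set is covered by $N$ balls whose radius is $L$ times smaller than the target accuracy, then for every sufficiently large fixed $L$ the worst-case width is $\exp(N^{\Theta(1/L)})$. The width becomes quasi-polynomial in $N$ exactly when $L$ reaches order $\log N/\log\log N$. The lower bound holds in the supremum norm, for arbitrary continuous activations and unrestricted weights. The upper bound holds in every normed space and extends to Banach-valued maps. As consequences, depth improves approximation rates in operator learning, and fitting $N$ points robustly against $\ell_\infty$ perturbations of size $\delta$ costs one hidden layer $\exp(N^{\Theta(\delta)})$ neurons in the worst case.
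\end{abstract}

\noindent\textbf{Keywords:} depth separation; Lipschitz functionals; Banach spaces; covering numbers; ridge functions; partitions of unity; neural operators; adversarial robustness

\section{Introduction}

The inputs of a learning problem are often compared in the supremum norm. This happens in sensor-based operator learning, where the data form a compact set of continuous functions \cite{chen93,chen95,lu}. It also happens in adversarial robustness, where every pixel may be perturbed. In both cases one wants to approximate a Lipschitz functional uniformly on a compact subset $K$ of a real normed space $X$.

The simplest model has one hidden layer:
\begin{equation}\label{eq:model}
 g(x)=\sum_{j=1}^r\zeta_j(\varphi_j(x)),\qquad \varphi_j\in X^*,\quad \zeta_j\in C(\R).
\end{equation}
We call $g$ a \emph{ridge sum of width $r$} and put no restriction on the size of $\varphi_j$ or $\zeta_j$. Let $W(K,\varepsilon)$ be the least $r$ such that every $1$-Lipschitz $f\colon K\to\R$ is uniformly within $\varepsilon$ of a ridge sum of width $r$. Let $\cN(K,s)$ be the least number of closed balls of radius $s$, centered in $K$, that cover $K$.

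For deep networks the covering number controls the size. Take an $\varepsilon/2$-net $x_1,\dots,x_M$ of $K$ and functionals of norm at most one with $\varphi_{ij}(x_j-x_i)=\|x_j-x_i\|$. On $K$, the quantity $\max_j\varphi_{ij}(x-x_i)$ lies between $\|x-x_i\|-\varepsilon$ and $\|x-x_i\|$. Hence the McShane-type formula
\begin{equation}\label{eq:deep}
 \max_i\Bigl(f(x_i)-\max_j\varphi_{ij}(x-x_i)\Bigr)
\end{equation}
is within $\varepsilon$ of $f(x)$. It is a ReLU network with $O(M^2)$ units and logarithmic depth. \emph{Is depth needed here, or is $W(K,\varepsilon)$ also polynomial in $\cN(K,\varepsilon/L)$ for some constant $L$?} The universality theorems of Chen and Chen \cite{chen93,chen95} give no size estimate, and to our knowledge later work leaves this question open.

We show that depth is needed, and we determine the worst-case trade-off between $L$ and the width up to a constant in the exponent. Our starting point is the idea of Krylov and Penkin \cite{kp}. They prove universality in Hilbert spaces by passing from a finite net to finitely many measurements, then to a partition of unity, and finally to trigonometric polynomials. Run as it stands, that scheme approximates in a space whose dimension may be as large as the net, and so costs exponentially many terms. Our lower bound shows that in the supremum norm no method avoids a cost of this kind. Our upper bound follows the same four stages, but builds the partition of unity from products of \emph{few} factors.

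Section~\ref{sec:cor} derives approximation rates, Section~\ref{sec:app} gives applications and discusses earlier work, and Appendix~\ref{app:op} treats Banach-valued outputs. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\log$ is the natural logarithm.

\section{Main result}

\begin{theorem}[Width on a compact set]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] Let $L\ge1$ and $N\ge(CL)^{800L}$ be integers, and let $\varepsilon=1/4$. There is a compact subset $K$ of the ball of radius $2$ in $\ell_\infty^N$ such that
\[
 \cN(K,\varepsilon/L)\le N\qquad\text{and}\qquad \log W(K,\varepsilon)\ge N^{1/(25L)}.
\]
The functional $f(x)=\|x\|_\infty$ already requires this width.
\item[(b)] Let $K$ be a compact subset of any normed space, and let $\varepsilon>0$, $L\ge42$ and $N\ge\cN(K,\varepsilon/L)$. Then
\[
 \log W(K,\varepsilon)\le C\,N^{224/L}\,\log^{10}(4N)\,\log\Bigl(2+\frac{\diam K}{\varepsilon}\Bigr).
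\]
The nonlinearities can all be taken of the form $\zeta_j(t)=\alpha_j\cos(t+\beta_j)$.
\end{enumerate}
\end{theorem}

We use two classical facts \cite{dl}. By Markov's inequality, a polynomial $q$ of degree at most $k$ satisfies $\max_{[0,1]}|q'|\le2k^2\max_{[0,1]}|q|$. By Jackson's theorem, a $1$-Lipschitz function of period $P$ is within $CP/n$ of a real trigonometric polynomial of degree $n$ with the same period.

\begin{proof}[Proof of (a)]
The set $K$ will contain many paths along which the norm climbs from $0$ to $1$ in small steps. A narrow ridge sum cannot follow the norm along all of them.

\medskip\noindent\textbf{Step 1 (the compact set).}
Fix integers $k\ge2$ and $D\ge1$, a number $\eta\in(0,1/8]$, and integers
\begin{equation}\label{eq:par}
 m=16Dk^2,\qquad B\ge\frac{300\,m^2}{k\,\eta^2}.
\end{equation}
In particular $k\le m\le B$. Give $(\R^B)^D$ the norm $\|z\|=\frac1D\sum_{\ell=1}^D\|z_\ell\|_\infty$. Let $e_1,\dots,e_B$ be the standard basis of $\R^B$, and let $F$ be the set of points of $[0,1]^B$ with at most $m$ nonzero coordinates. Define
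\begin{equation}\label{eq:K}
 K_0=\bigcup_{\ell=1}^D\{e_1,\dots,e_B\}^{\ell-1}\times F\times\{0\}^{D-\ell},
 \qquad K=K_0+[-\eta,\eta]^{BD}.
\end{equation}
Every point of $K$ has norm at most $1+\eta$ and is within $1/D+\eta$ of a point $(e_{j_1},\dots,e_{j_{\ell-1}},0,\dots,0)\in K$ with $\ell\le D$. Therefore
\begin{equation}\label{eq:cover}
 \cN(K,1/D+\eta)\le1+B+\dots+B^{D-1}\le B^D.
\end{equation}
Steps 2--4 prove that
\begin{equation}\label{eq:claim}
 \sup_{z\in K}\bigl|g(z)-\|z\|\bigr|>\tfrac14
 \qquad\text{for every ridge sum $g$ of width at most $4^k$.}
\end{equation}

\noindent\textbf{Step 2 (derivatives of a smoothed ridge sum).}
In this step and the next we work in a single block. Let $u$ be a ridge sum on $\R^B$ with directions $w_1,\dots,w_r$, where $r\le4^k$, and suppose that $|u|\le1$ on $F+[-\eta,\eta]^B$. Let $\xi$ have independent coordinates with the $C^1$ density
\[
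 \rho(t)=\eta^{-1}\cos^2\bigl(\pi t/(2\eta)\bigr)\,\mathbf 1_{\{|t|\le\eta\}},
\]
and set $U(z)=\E\,u(z+\xi)$. The function $S=-\rho'/\rho$ satisfies $\E S(\xi_j)=0$ and $\E S(\xi_j)^2=(\pi/\eta)^2$. For a $k$-element set $J\subset\{1,\dots,B\}$ write $\partial_J=\prod_{j\in J}\partial_j$. Differentiating the density gives
\begin{equation}\label{eq:score}
 \partial_JU(z)=\E\Bigl[u(z+\xi)\prod_{j\in J}S(\xi_j)\Bigr].
\end{equation}
The products on the right are orthogonal for different $J$. By Bessel's inequality, the vector $V(z)=(\partial_JU(z))_{|J|=k}$ has Euclidean norm at most $(\pi/\eta)^k$ for every $z\in F$.

Moreover, $V(z)$ lies in the span $E$ of the $r$ vectors $(\prod_{j\in J}w_{ij})_{|J|=k}$, $1\le i\le r$. For smooth nonlinearities this is the chain rule. For continuous ones it follows from \eqref{eq:score} by uniform approximation on compact intervals. The space $E$ does not depend on $z$, and only its dimension will be used. This is why no bound on the weights is needed.

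Let $\lambda_J$ be the length of the orthogonal projection onto $E$ of the coordinate vector indexed by $J$. Then $\sum_J\lambda_J^2=\dim E\le4^k$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:lev}
 \sup_{z\in F}|\partial_JU(z)|\le\lambda_J(\pi/\eta)^k,
 \qquad \sum_{|J|=k}\lambda_J\le2^k\binom Bk^{1/2}.
\end{equation}

\noindent\textbf{Step 3 (some coordinate can be raised cheaply).}
We claim that
\begin{equation}\label{eq:step}
 \min_{j}U(e_j)\le U(0)+\frac{4k^2}{m}.
\end{equation}
For an $m$-element set $I$, let $U_I$ be the multilinear polynomial that agrees with $U$ at the vertices of the face $[0,1]^I\times\{0\}\subset F$. Put $h(t)=\E_I\,U_I(t,\dots,t)$, where $I$ is uniformly random. Then $|h|\le1$ on $[0,1]$ and
\[
 h'(0)=\frac mB\sum_{j=1}^B\bigl(U(e_j)-U(0)\bigr).
\]
For $J\subset I$ and $t\in[0,1]$, the number $\partial_JU_I(t,\dots,t)$ is a convex combination of $k$-th order differences of $U$. Each such difference is the integral of $\partial_JU$ over a $k$-dimensional unit face contained in $F$. A given $J$ lies in $I$ with probability $\binom mk/\binom Bk$. Using \eqref{eq:lev}, the bounds $\binom mk\le(em/k)^k$ and $\binom Bk\ge(B/k)^k$, and \eqref{eq:par}, we obtain
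\[
 \frac{|h^{(k)}(t)|}{k!}
 =\Bigl|\E_I\sum_{J\subset I,\,|J|=k}\partial_JU_I(t,\dots,t)\Bigr|
 \le\binom mk\binom Bk^{-1/2}\Bigl(\frac{2\pi}{\eta}\Bigr)^k
 \le\Bigl(\frac{2e\pi m}{\eta\sqrt{kB}}\Bigr)^k\le1.
\]
So the Taylor polynomial $q$ of $h$ at $0$, of degree $k-1$, satisfies $|q|\le2$ on $[0,1]$. Since $k\ge2$, we have $h'(0)=q'(0)$, which is at most $4k^2$ by Markov's inequality. This proves \eqref{eq:step}.

\medskip\noindent\textbf{Step 4 (a path through all the blocks).}
Suppose that $g$ has width at most $4^k$ and is within $1/4$ of the norm on $K$. Then $|g-1/2|\le1$ on $K$. Let $G(z)=\E\,g(z+\xi)$, where $\xi$ now has $BD$ independent coordinates with density $\rho$.

Assume that $j_1,\dots,j_{\ell-1}$ have been chosen. Fix the earlier blocks at $e_{j_1},\dots,e_{j_{\ell-1}}$ and the later blocks at $0$, and average $g-1/2$ over the noise in all blocks except the $\ell$-th. The result is a function $u$ of the $\ell$-th block. Averaging translates of a nonlinearity gives another continuous nonlinearity, so $u$ is a ridge sum of width at most $4^k$. By \eqref{eq:K} it is bounded by $1$ on $F+[-\eta,\eta]^B$. Thus \eqref{eq:step} provides $j_\ell$ such that changing block $\ell$ from $0$ to $e_{j_\ell}$ increases $G$ by at most $4k^2/m=1/(4D)$.

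After $D$ steps we reach $z^*=(e_{j_1},\dots,e_{j_D})$ with
\[
 G(z^*)\le G(0)+\tfrac14\le\eta+\tfrac14+\tfrac14\le\tfrac58.
\]
But Jensen's inequality gives $G(z^*)\ge\E\|z^*+\xi\|-\frac14\ge\frac34$. This contradiction proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 5 (return to $\ell_\infty^N$).}
The $(2B)^D$ functionals $z\mapsto\frac1D\sum_\ell\pm z_{\ell j_\ell}$ define a linear isometry of our space into $\ell_\infty^{(2B)^D}$. Ridge sums on a larger space restrict to ridge sums of the same width, so \eqref{eq:claim} survives any linear isometric embedding. Take
\[
 D=8L,\qquad \eta=\frac1D,\qquad B=\Bigl\lfloor\frac{N^{1/D}}2\Bigr\rfloor,\qquad
 k=\Bigl\lfloor\Bigl(\frac{B}{76800\,D^4}\Bigr)^{1/3}\Bigr\rfloor.
\]
Then \eqref{eq:par} holds and $(2B)^D\le N$. By \eqref{eq:cover}, $\cN(K,1/(4L))\le N$. Finally,
\[
 k+1\ge cL^{-4/3}N^{1/(24L)}=cL^{-4/3}N^{1/(600L)}\,N^{1/(25L)}.
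\]
If the constant in the hypothesis on $N$ is large enough, then $k\ge N^{1/(25L)}\ge2$, and \eqref{eq:claim} gives the assertion.
\end{proof}

\begin{proof}[Proof of (b)]
Put $M=\cN(K,\varepsilon/7)\le N$. We prove the more precise estimate
\begin{equation}\label{eq:two}
 \log W(K,\varepsilon)\le Ca^2\log\Bigl(2+\frac{\diam K}\varepsilon\Bigr),
 \qquad a=(4M)^{112/L}L^2\log^2(4N)\log(4M).
\end{equation}
Part (b) follows by applying it with $\min\{L,42\log(4N)\}$ in place of $L$.

\medskip\noindent\textbf{Step 1 (nets and measurements).}
Rescale so that $\varepsilon=L$, and put $\Lambda=L/7\ge6$. Then $K$ has a $1$-net of at most $N$ points and a $\Lambda$-net $x_1,\dots,x_M$. If $\|x_i-x_j\|\ge5\Lambda$, the Hahn--Banach theorem gives $\varphi_{ij}\in X^*$ of norm at most one with $\varphi_{ij}(x_j-x_i)=5\Lambda$. Otherwise put $\varphi_{ij}=0$. The functions
\[
 u_{ij}(x)=\dist\bigl(\varphi_{ij}(x-x_i),\,10\Lambda\mathbb Z\bigr)\in[0,5\Lambda]
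\]
are $1$-Lipschitz and vanish at $x_i$. For $x\in K$,
\begin{equation}\label{eq:nearfar}
 \|x-x_i\|\le\Lambda\ \Rightarrow\ \max_ju_{ij}(x)\le\Lambda,
 \qquad
 \|x-x_i\|\ge6\Lambda\ \Rightarrow\ \max_ju_{ij}(x)\ge4\Lambda.
\end{equation}
For the second implication, choose $j$ with $\|x-x_j\|\le\Lambda$ and note that $u_{ij}(x_j)=5\Lambda$.

A \emph{gate} is a function $\chi\circ\varphi$, where $\|\varphi\|\le1$ and $\chi\colon\R\to[0,1]$ is $1$-Lipschitz with period $10\Lambda$. With $\theta(t)=\min\{1,\max\{0,t\}\}$, every function $\theta(\pm u_{ij}+b)$, $b\in\R$, is a gate. A function has \emph{cost at most $A$} if it agrees on $K$ with a polynomial in gates whose coefficients $c_\alpha$ are integers satisfying $\sum_\alpha|c_\alpha|2^{|\alpha|}\le A$. Such a polynomial has at most $A$ monomials and degree at most $\log_2A$. Cost bounds add under sums and multiply under products.

\medskip\noindent\textbf{Step 2 (random shifts leave few near-maximizers).}
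Let $R=\lceil(4M)^{56/L}\log(4N)\rceil$. We claim that for any $1$-Lipschitz $v_1,\dots,v_M\colon K\to\R$ there are $s_1,\dots,s_M\in[0,\Lambda]$ such that
\begin{equation}\label{eq:sparse}
 \#\Bigl\{j:\ v_j(x)+s_j>\max_i\bigl(v_i(x)+s_i\bigr)-6\Bigr\}\le R
 \qquad\text{for all }x\in K.
\end{equation}
We may assume $R<M$. Take the $s_j$ independent and exponential with rate $\beta=\log(4M)/\Lambda$. The probability that one of them exceeds $\Lambda$ is at most $1/4$.

Fix a point $z$ of the $1$-net and put $Y_j=v_j(z)+s_j$. Condition on the set $I$ of indices of the $R$ largest values and on all $Y_j$ with $j\notin I$. Let $y$ be the largest of the latter. The variables $Y_j$, $j\in I$, are now independent, and by memorylessness each is $\max\{y,v_j(z)\}$ plus an exponential variable of rate $\beta$. If more than $R$ values are within $8$ of the maximum, then all these variables are at most $y+8$. This has probability at most
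\[
 (1-e^{-8\beta})^R\le\exp\bigl(-R(4M)^{-56/L}\bigr)\le\frac1{4N}.
\]
Hence some choice of shifts in $[0,\Lambda]$ avoids this event at every net point. Moving from $x$ to a net point changes each $v_j$ by at most $1$, so \eqref{eq:sparse} follows.

\medskip\noindent\textbf{Step 3 (a partition of unity of low degree).}
Let $v_1,\dots,v_M$ be functions on $K$ with values in an interval of length $L$. Suppose that at each point at most $R$ indices satisfy $v_j>\max_iv_i-2$. Suppose also that for each $j$ and each integer $t$ we have $b_{jt}\colon K\to[0,1]$ of cost at most $A$, where $A\ge1$, with
\begin{equation}\label{eq:bits}
 b_{jt}=0\ \text{ where }v_j\le t,\qquad b_{jt}=1\ \text{ where }v_j\ge t+1.
\end{equation}
We claim that there are functions $\psi_1,\dots,\psi_M\ge0$ on $K$, each of cost at most $(2MA)^{4RL}$, such that
\begin{equation}\label{eq:select}
 \sum_j\psi_j=1,\qquad \psi_j(x)>0\ \Rightarrow\ v_j(x)>\max_iv_i(x)-2.
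\end{equation}

Let $t$ range over the values of $\lfloor v\rfloor-1$ for $v$ in the given interval. There are $T\le L+2\le2L$ such levels. For $1\le j\le M+1$ set $P_{jt}=\prod_{i<j}(1-b_{it})$, and for $j\le M$ define
\[
 \pi_{jt}=b_{jt}\,P_{jt}\prod_{t'>t}P_{M+1,t'},\qquad \psi_j=\sum_t\pi_{jt}.
\]
Fix $x\in K$ and put $t^*=\lfloor\max_iv_i(x)\rfloor-1$. Some $b_{it^*}(x)$ equals $1$, so $P_{M+1,t^*}(x)=0$. The sum of all $\pi_{jt}(x)$ therefore telescopes to $1-\prod_tP_{M+1,t}(x)=1$, and $\pi_{jt}(x)=0$ for $t<t^*$. For $t\ge t^*$, the inequality $b_{jt}(x)>0$ forces $v_j(x)>t^*>\max_iv_i(x)-2$. This proves \eqref{eq:select}. It also shows that at each level $t\ge t^*$ at most $R$ of the numbers $b_{jt}(x)$ are nonzero.

Expand $P_{jt}$ as a polynomial in $b_{1t},\dots,b_{Mt}$, and let $Q_{jt}$ be its part of degree at most $R$. Then $Q_{jt}(x)=P_{jt}(x)$ for $t\ge t^*$. Consequently
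\[
 \pi_{jt}(x)=b_{jt}(x)\,Q_{jt}(x)\prod_{t'>t}Q_{M+1,t'}(x)
\]
for $t\ge t^*$. The identity also holds for $t<t^*$, because the right side then contains the factor $Q_{M+1,t^*}(x)=0$. In other words, wherever a truncation is wrong it is multiplied by an exact zero.

Each $Q_{jt}$ has cost at most $\sum_{s\le R}\binom MsA^s\le(2MA)^R$. Hence $\psi_j$ has cost at most $TA(2MA)^{RT}\le(2MA)^{2RT}\le(2MA)^{4RL}$.

\medskip\noindent\textbf{Step 4 (localization near the net).}
For each $i$, apply Step 2 to $u_{i1},\dots,u_{iM}$ to obtain shifts $s_{ij}$, and put
\[
 d_i=\max_j(u_{ij}+s_{ij})\in[0,6\Lambda].
\]
Step 3, with the gates $\theta(u_{ij}+s_{ij}-t)$ and $A=2$, gives a partition of unity $(\psi_{ij})_j$. Its members have cost at most $(4M)^{4RL}$, and
\begin{equation}\label{eq:first}
 \psi_{ij}>0\ \Rightarrow\ d_i-2<u_{ij}+s_{ij}\le d_i.
\end{equation}

Next apply Step 2 to the $1$-Lipschitz functions $-d_i$, obtaining shifts $s_i$. Define
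\[
 v_i=\frac{s_i-d_i}3,\qquad
 b_{it}=\sum_j\psi_{ij}\,\theta\bigl(s_i-u_{ij}-s_{ij}-3t-2\bigr).
\]
The $v_i$ take values in $[-2\Lambda,\Lambda/3]$. By \eqref{eq:sparse}, at most $R$ of them exceed their maximum minus $2$. By \eqref{eq:first}, the $b_{it}$ satisfy \eqref{eq:bits}, and they have cost at most $2M(4M)^{4RL}$. A second application of Step 3 gives a partition of unity $\Psi_1,\dots,\Psi_M$ on $K$ whose members have cost at most
\[
 A_*=(4M)^{24R^2L^2},\qquad \log A_*\le Ca.
\]

Let $x\in K$. By \eqref{eq:nearfar}, some $d_{i_0}(x)$ is at most $2\Lambda$. If $\Psi_i(x)>0$, then \eqref{eq:select} gives $s_i-d_i(x)>-2\Lambda-6$, so $d_i(x)<3\Lambda+6\le4\Lambda$. Using \eqref{eq:nearfar} again, we get $\|x-x_i\|<6\Lambda$. Thus every $1$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:pou}
 \sup_{x\in K}\Bigl|f(x)-\sum_{i=1}^Mf(x_i)\Psi_i(x)\Bigr|\le6\Lambda.
\end{equation}

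\noindent\textbf{Step 5 (trigonometric approximation).}
A constant costs one term, so we may assume $f(x_1)=0$, and hence $|f|\le\diam K$. Put
\[
 \tau=\frac{\Lambda}{MA_*(\Lambda+\diam K)}\le1.
\]
By Jackson's theorem, each gate is within $\tau$ of a trigonometric polynomial of degree $n\le C\Lambda/\tau$ in its measurement. Make this replacement in the polynomials representing the $\Psi_i$. A monomial of degree $s$ changes by at most $(1+\tau)^s-1\le2^s\tau$, so each $\Psi_i$ changes by at most $A_*\tau$. The sum in \eqref{eq:pou} changes by at most $\Lambda$, and the total error is at most $7\Lambda=\varepsilon$.

A product of exponentials of linear measurements is the exponential of one linear measurement. Expanding and taking real parts gives a ridge sum of cosines of width at most
\[
 1+MA_*(2n+1)^{\log_2A_*}.
\]
Since $M,\Lambda\le A_*$, we have $\log(2n+1)\le C\log A_*+C\log(2+\diam K/\varepsilon)$. This proves \eqref{eq:two}.
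\end{proof}

\section{Quantitative corollaries (thresholds and rates)}\label{sec:cor}

We first record how fine the net must be before one hidden layer comes close to the deep bound \eqref{eq:deep}.

\begin{corollary}[The critical resolution]
Let $W^*(N,L)$ be the largest value of $W(K,1/4)$ over compact subsets $K$ of normed spaces with $\diam K\le4$ and $\cN(K,1/(4L))\le N$. For large $N$ and integers $42\le L\le c\log N/\log\log N$,
\[
 c\,\frac{\log N}{L}\le\log\log W^*(N,L)\le C\,\frac{\log N}{L}.
\]
For integers $L=L(N)\ge42$, the bound $W^*(N,L)\le\exp((\log N)^{O(1)})$ holds if and only if $L=\Omega(\log N/\log\log N)$.
\end{corollary}

\begin{proof}
In the stated range the hypothesis of Theorem~\ref{thm:main}(a) holds, and the factor $\log^{10}(4N)$ in (b) is at most $N^{C/L}$. This gives the first assertion. If $L=\Omega(\log N/\log\log N)$, then $N^{224/L}=(\log N)^{O(1)}$. Otherwise the first assertion gives $\log\log W^*/\log\log N\to\infty$ along a subsequence.
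\end{proof}

The set in Theorem~\ref{thm:main}(a) is designed for one scale. The separation persists for a single set with a power-law entropy bound at \emph{all} scales.

\begin{corollary}[Depth changes the rate]\label{cor:rate}
Say that $K$ has entropy exponent at most $p$ if $\log\cN(K,s)=O(s^{-p})$ as $s\to0$. On such a set, \eqref{eq:deep} uses $\exp(O(\varepsilon^{-p}))$ units.
\begin{enumerate}
\item[(a)] If a compact subset $K$ of a normed space has entropy exponent at most $p>0$, then $\log W(K,\varepsilon)=O(\varepsilon^{-(4p^2+10p)})$.
\item[(b)] For every $p>2$ and $q<p^2/2$ there is a compact $K^*\subset C[0,1]$ of entropy exponent at most $p$ with $\log W(K^*,\varepsilon)=\Omega(\varepsilon^{-q})$ as $\varepsilon\to0$.
\end{enumerate}
\end{corollary}

For $p>2$, removing depth thus raises the worst-case exponent from at most $p$ to a strictly larger number, of order $p^2$.

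\begin{proof}
Implied constants may depend on $p$ and $q$, and in (a) on $K$.

For (a), use \eqref{eq:two} with $L=42\log(4M)\lesssim\varepsilon^{-p}$ and $N=\cN(K,\varepsilon/L)$. Then $\log(4N)\lesssim\varepsilon^{-p(p+1)}$, so $a\lesssim\varepsilon^{-(2p^2+5p)}$.

For (b), choose $u\in(2,p)$ with $u^2/2\ge q$, and put $b=(2u^2+2u)/(u-2)>u$. For $\sigma=2^{-n}$, $n\ge1$, let $K_\sigma$ be the set \eqref{eq:K} with
\[
 D=\lceil\sigma^{-u}\rceil,\quad k=\lceil\sigma^{-u^2/2}\rceil,\quad m=16Dk^2,\quad
 \eta=\sigma^b/8,\quad B=\lceil300m^2/\eta^2\rceil.
\]
Then \eqref{eq:par} holds, $\eta\le1/D$, $\log B\lesssim\log(1/\sigma)$, and
\begin{equation}\label{eq:sizes}
 D\asymp\sigma^{-u},\qquad m\asymp(\sigma/D)^{-u},\qquad BD\asymp(\sigma\eta)^{-u}.
\end{equation}
The covering numbers obey
\[
 \log\cN(K_\sigma,t)\lesssim
 \begin{cases}
  D\log B,&2/D\le t<2,\\
  m\log B,&2\eta\le t<2/D,\\
  BD\log(1+4/t),&0<t<2\eta.
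 \end{cases}
\]
The first line is \eqref{eq:cover}. For the second, round the coordinates of points of $F$ down to multiples of $\eta$; this gives a $2\eta$-net of at most $B^D(2B/\eta)^m$ points. The third is the volume bound in dimension $BD$. By \eqref{eq:sizes}, all three cases give
\[
 \log\cN(\sigma K_\sigma,s)\lesssim s^{-u}\log(2/s)\qquad(0<s<2\sigma),
\]
uniformly in $\sigma$.

Each $\ell_\infty^d$ embeds linearly and isometrically in $C[0,1]$ by means of disjoint bumps. Together with Step 5 of the proof of Theorem~\ref{thm:main}(a), this places every $K_\sigma$ in $C[0,1]$. Let $K^*=\bigcup_\sigma\sigma K_\sigma$. It is compact, because its pieces are compact, contain $0$, and shrink to $0$. One ball of radius $s$ covers all pieces with $2\sigma\le s$, and only $O(\log(2/s))$ pieces remain. Hence $\log\cN(K^*,s)\lesssim s^{-p}$.

Given a small $\varepsilon$, choose $\sigma\in[4\varepsilon,8\varepsilon)$. By \eqref{eq:claim} and scaling, approximating the norm within $\varepsilon$ on $\sigma K_\sigma$ needs width greater than $4^k$, and $k\gtrsim\varepsilon^{-q}$.
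\end{proof}

\section{Applications}\label{sec:app}

\subsection{Robust regression under $\ell_\infty$ perturbations}

Consider at most $N$ data points $x_i$ in the ball of radius $2$ of $\ell_\infty^d$, with labels satisfying $|y_i-y_j|\le\|x_i-x_j\|_\infty$. Call $g$ a \emph{$\delta$-robust fit} if $|g(x)-y_i|\le1/8$ whenever $\|x-x_i\|_\infty\le\delta$. For fixed $0<\delta\le1/700$ and large $N$, the width needed in the worst case over $d$ and the data lies between
\[
 \exp(N^{c\delta})\qquad\text{and}\qquad\exp(N^{C\delta}).
\]

For the lower bound, take $L=\lceil1/(4\delta)\rceil$ in Theorem~\ref{thm:main}(a). Use the net as the data and its norms as labels. A robust fit is then within $1/8+\delta\le1/4$ of the norm on $K$. For the upper bound, let $K$ be the union of the perturbation balls and let $f(x)=\min_i(y_i+\|x-x_i\|_\infty)$. Apply Theorem~\ref{thm:main}(b) with $\varepsilon=1/16$ and $L=1/(16\delta)$.

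\subsection{One hidden layer versus two}

The hard functional becomes easy with one more layer. On the ball of radius $2$ in $\ell_\infty^d$, the function
\[
 \varepsilon\sum_{t=0}^{\lceil2/\varepsilon\rceil}\theta\Bigl(\frac1\varepsilon\sum_{j=1}^d(|x_j|-t\varepsilon)_+\Bigr)
\]
is within $\varepsilon$ of $\|x\|_\infty$. Indeed, the $t$-th summand is $0$ if $\|x\|_\infty\le t\varepsilon$ and is $1$ if $\|x\|_\infty\ge(t+1)\varepsilon$. For $\varepsilon\le1$ this is a ReLU network with two hidden layers and $O(d/\varepsilon)$ units. In Theorem~\ref{thm:main}(a), two hidden layers therefore need only $O(N)$ units.

The case $D=1$, $\eta=1/8$ of \eqref{eq:claim} also gives a statement on the cube. After scaling by $8/9$, it shows that for large $d$ every ridge sum within $1/5$ of $\|x\|_\infty$ on $[-1,1]^d$ has width at least $\exp(cd^{1/3})$.

\subsection{Branch networks in operator learning}

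Evaluate an operator network of Chen and Chen \cite{chen95} at one output location. The result is a ridge sum in the input function, whose width is the total number of branch neurons. Corollary~\ref{cor:rate}(b) therefore applies to these networks, however many sensors they use. It gives a setting in which the deep branch networks of DeepONet \cite{lu} are more efficient by more than any polynomial factor.

\paragraph{Remark on the literature.}
Density of \eqref{eq:model} on compact sets of functions goes back to \cite{chen93,chen95}; see \cite{kp,op} for recent treatments. The size estimates we know for one hidden layer use more than covering numbers. Mhaskar and Hahm \cite{mh} work on smoothness classes, and \cite{ys,ls} control the width through a representation norm of the target. The information-theoretic lower bounds of Lanthaler \cite{lan} apply to all depths and so do not compare them.

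The separations of Eldan and Shamir \cite{es} and Daniely \cite{dan} are exponential in the dimension, but so are the covering numbers of their domains. They do not exclude a width polynomial in the covering number. Safran, Reichman and Valiant \cite{srv} prove superpolynomial lower bounds for the maximum function in $L^2$, at inverse polynomial accuracy and under a weight bound. Our bound concerns the stronger uniform norm, but is exponential in a power of the dimension at constant accuracy, with no weight bound. For Euclidean perturbations of well-separated points, Zhang et al.\ \cite{zhang} show that polynomial width suffices for robust fitting.

Several tools in the proofs are borrowed. Symmetrization followed by Markov's inequality is the argument of Nisan and Szegedy \cite{ns} for the degree of OR. Bounding the span of derivatives is the idea behind the method of Nisan and Wigderson \cite{nw}. The exponential shifts and their tail estimate come from graph decompositions \cite{mpx,mpvx}, and random partitions of unity were used for Lipschitz extension by Lee and Naor \cite{ln}. Multiplying over levels so that one factor vanishes recalls probabilistic polynomials for OR \cite{abfr}.

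\section{Conclusion}

One hidden layer does not match depth on general compact sets. With $N$ balls of radius $\varepsilon/L$, for large fixed $L$, its worst-case width is $\exp(N^{\Theta(1/L)})$, while deep networks need $O(N^2)$ units. Refining the net by a factor of order $\log N/\log\log N$ is necessary and sufficient for a quasi-polynomial bound.

Some finer questions are not answered here. We have not found the best constants in the exponents, nor whether a polynomial bound holds when $L$ is a large power of $\log N$. Corollary~\ref{cor:rate} gives no separation for $p\le2$. Our robustness lower bound uses real labels and overlapping perturbation balls, so it does not decide the cost of classifying well-separated data.

\appendix
\section{Banach-valued extension}\label{app:op}

Let $Y\ne\{0\}$ be a real Banach space. Define $W_Y(K,\varepsilon)$ as $W(K,\varepsilon)$, but for $1$-Lipschitz maps $f\colon K\to Y$ and models $\sum_{j=1}^ry_j\,\zeta_j(\varphi_j(x))$ with $y_j\in Y$.

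\begin{theorem}[Width for $Y$-valued maps]
Theorem~\ref{thm:main} and estimate \eqref{eq:two} hold for $W_Y$, with constants independent of $Y$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (lower bound).}
Choose a unit vector $y\in Y$ and a functional $y^*$ of norm one with $y^*(y)=1$. If a model approximates $x\mapsto f(x)y$, then composing it with $y^*$ gives a scalar ridge sum of the same width that approximates $f$ at least as well. Hence $W_Y\ge W$.

\medskip\noindent\textbf{Step 2 (upper bound).}
The functions $\Psi_i$ and their trigonometric approximations in the proof of Theorem~\ref{thm:main}(b) do not depend on $f$. Estimate \eqref{eq:pou} and the error bound in Step 5 use only the triangle inequality, so they hold with $\|\cdot\|_Y$ in place of the absolute value. Each cosine in the final expansion is multiplied by a scalar multiple of one vector $f(x_i)$, and the number of terms is unchanged.
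\end{proof}

\end{document}
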